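# Optimal Rates of Cautious Calibration on Recursively Generated Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cautious calibration map should stay below the true probabilities, but it is useful only if it stays close to them. Allikivi, Järve and Kull introduced this task and compared methods on maps drawn by a recursive random generator. We determine how close any method can get, on average over this generator, as the number $n$ of labels grows. Under a pointwise guarantee at a fixed level, the least mean underconfidence has order $n^{-(3-\sqrt5)/2}$. The least lost outcome in their risk level scenario, with predictions cut at a fixed level, has order $n^{-(7-\sqrt{17})/4}$. No method has a smaller order of absolute error or lost outcome, even if it knows the generator and abandons caution. Their fixed-window method misses both rates by a power of $n$. Requiring a fixed share of learned maps to have no violations replaces $n$ by $n/\log n$. In contrast, the violation rate at a random position can be driven to zero at a vanishing relative cost in absolute error and lost outcome.

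## 1 Introduction

A calibration map turns classifier scores into probabilities. When these probabilities decide how much risk to take, errors in the two directions have different consequences. If a road is clear with probability 0.98, reporting 0.97 makes a car slower, while reporting 0.99 can make it dangerous.

Allikivi, Järve and Kull [1] therefore proposed *cautious calibration*, where each estimate is a lower confidence bound. Their methods, HTLB+CP and HTLB+MAXCP, invert a test on a window of labels ending at the position of interest. True maps are unknown for real data, so all their comparisons use maps from the recursive generator of [2]. We call this generator *the benchmark*, and ask how much better any method could do on it.

The answer is governed by two irrational exponents,
$$s_1=\frac{3-\sqrt5}{2}\approx0.382,\qquad s_2=\frac{7-\sqrt{17}}{4}\approx0.719.$$
The first is the inverse square of the golden ratio. The table gives orders of magnitude on the benchmark for a fixed level $q\in[1/2,1)$ and a fixed cut. Its last three rows are optimal over all methods meeting the requirement.

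| Method or requirement | Mean underconfidence | Lost outcome |
|---|---|---|
| HTLB+CP, any window size up to $n/2$ | at least $n^{-1/3}$ | at least $n^{-4/7}$ |
| A share $q$ of maps has no violation | $(\log n/n)^{s_1}$ | $(\log n/n)^{s_2}$ |
| Pointwise guarantee at level $q$ | $n^{-s_1}$ | $n^{-s_2}$ |
| Violation rate at most $1-q$ | $n^{-2/5+o(1)}$ | $n^{-s_2}$ |

We first describe the scenario and earlier work. We then give the limits under the pointwise guarantee, followed by those under the two empirical measures of caution used in [1]. Proofs are in the Supplementary Material.

## 2 Example Scenario: Risk Level Selection on Generated Maps

**Data generation.** The generator picks a random position and a random value, then recurses on both sides. We take both choices to be uniform. Formally, set $c_0=0.9$ and $c_{n+1}=1$. A *cell* $v=(i,j]$ is an interval of positions, with *width* $M_v=j-i$ and *height* $H_v=c_j-c_i$. Start from the root $(0,n+1]$. In each cell of width $M\ge2$, draw $J$ uniformly from $\{1,\dots,M-1\}$ and, independently, $V$ uniformly from $(0,1)$. Set $c_{i+J}=c_i+VH_v$ and continue in the children $(i,i+J]$ and $(i+J,j]$.

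Given $\mathbf c=(c_1,\dots,c_n)$, the labels $y_k\sim\mathrm{Bernoulli}(c_k)$ are independent.

**Lost outcome.** As in [1], risk level $\xi$ earns $\xi$ on a positive label and $-\xi^l$ on a negative one, for a fixed $l>1$. A prediction $p$ leads to the risk level and expected outcome
$$\xi(p)=\Big(\frac{p}{l(1-p)}\Big)^{1/(l-1)},\qquad O(c,p)=c\,\xi(p)-(1-c)\,\xi(p)^l.$$
The main comparisons in [1] cut all predictions at about 0.9978. We fix any cut $b\in(0.95,1)$ and define the lost outcome as
$$\ell(c,p)=O(c,\min(c,b))-O(c,\min(p,b)).$$

## 3 Related work

**Isotonic regression.** For bounded monotonic maps, the classical worst-case rates are $n^{-1/3}$ in absolute error and $n^{-2/3}$ in squared error. Zhang [3] and Chatterjee, Guntuboyina and Sen [4] give bounds that depend on the map. Shang [5] expresses the squared risk of isotonic least squares under Gaussian noise through local window lengths, at every signal. These works do not compute rates for the benchmark. Nor do they bound the error of a method that knows the generator.

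**Confidence bounds.** Cai, Low and Xia [6] construct pointwise intervals that adapt to each monotonic function under Gaussian noise. Our window selection rule is a Bernoulli version of theirs. Simultaneous bands are due to Dümbgen [7], Yang and Barber [8] and Dimitriadis et al. [9], and we use a simple band of this kind. Our contribution is the rates on the benchmark and the matching impossibility results.

**Average coverage.** Coverage averaged over positions is known to permit failure at a few difficult ones [10, 11]. We determine how much can be gained this way on the benchmark.

**Recursive random maps.** The generator is a discrete form of the construction of Dubins and Freedman [12], studied further in [13]. Stopping a martingale when fragments become small is a standard tool for fragmentation trees [14]. A moment equation similar to ours produces $\sqrt{17}$ in the analysis of quadtrees [15]. To our knowledge, the statistical rates below are new.

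## 4 Limits of Cautious Calibration

### 4.1 Notation

A *method* is any rule, possibly randomized, that maps the labels to $\hat{\mathbf c}\in[0,1]^n$. It may depend on $n$ and on the generator. We write $\Pr_{\mathbf c}$ for a fixed map, while $\Pr$ and $\mathbb E$ also average over the benchmark. Mean underconfidence, absolute error, lost outcome and violation rate are
$$U=\frac1n\sum_k\mathbb E(c_k-\hat c_k)_+,\qquad A=\frac1n\sum_k\mathbb E|c_k-\hat c_k|,$$
$$R=\frac1n\sum_k\mathbb E\,\ell(c_k,\hat c_k),\qquad \mathrm{Viol}=\frac1n\sum_k\Pr(\hat c_k>c_k).$$

Throughout, $q\in[1/2,1)$, $L=\log\frac1{1-q}$, and $n$ is sufficiently large. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $l$, $b$ and parameters declared fixed.

**Definition 1.** A method is **pointwise cautious at level $q$** if $\Pr_{\mathbf c}(\hat c_k>c_k)\le1-q$ for every $k$ and every monotonic $\mathbf c\in[0,1]^n$.

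The HTLB methods have this property by Theorem 1 of [1].

### 4.2 Motivation

The following heuristic explains the exponents. The labels in a cell reveal its internal shape only if its *information* $I=MH^2$ is large. So we split cells until $I\approx1$, and expect an error of about $H$ at each of the $M$ positions in a resulting cell.

In such a cell, the total $r$-th power error $MH^r$ is comparable to $MH^rI^{-s}=M^{1-s}H^{r-2s}$. A split of a wide cell preserves this quantity in expectation when $(2-s)(1+r-2s)=2$. The relevant root is
$$s(r)=\frac{5+r-\sqrt{(r-3)^2+16}}4.$$
This function is strictly concave. It satisfies $s(1)=s_1$, $s(2)=s_2$ and
$$s(r)=\tfrac25r-\tfrac2{125}r^2+O(r^3).$$
Since $s_1<s'(0)=2/5$, the mean error should be much larger than the error at a typical position.

### 4.3 Optimal Rates

We begin with a limit that involves no caution.

**Theorem 1.** *On the benchmark, every method has $A\gtrsim n^{-s_1}$ and $R\gtrsim n^{-s_2}$. Isotonic calibration attains both orders.*

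In particular, this determines the order of the Bayes risk under the prior of Section 2. The pointwise guarantee has the same effect as dividing the sample size by $L$.

**Theorem 2.** *Let $L\le n$. On the benchmark, every method that is pointwise cautious at level $q$ has*
$$U\gtrsim(L/n)^{s_1},\qquad R\gtrsim(L/n)^{s_2}.$$
*Algorithm 1 in Supplementary A is pointwise cautious at level $q$ and has $U\le A\lesssim(L/n)^{s_1}$ and $R\lesssim(L/n)^{s_2}$. The constants do not depend on $q$.*

HTLB+MAXCP takes as its statistic $f$ the largest Clopper–Pearson bound over left windows of sizes $m_1,\dots,m_2$. It reports the largest $p$ at which independent $\mathrm{Bernoulli}(p)$ labels reach the observed value of $f$ with probability at most $1-q$, or 0 if there is none. HTLB+CP is the case $m_1=m_2$.

**Theorem 3.** *Fix $B\ge1$. Let $m_1\le m_2\le\min(Bm_1,n/2)$ depend on $n$ but not on the labels. On the benchmark, HTLB+MAXCP has*
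$$U\gtrsim n^{-1/3},\qquad R\gtrsim n^{-4/7}.$$
*This holds even if only positions $k>n/2$ are counted, and after any post-processing that lowers the estimates.*

The experiments in [1] have $m_2/m_1\le20$, and both of their post-processing steps lower the estimates. Theorem 3 does not cover unbounded ratios $m_2/m_1$.

### 4.4 Practical Calculation of the Bounds

Algorithm 1 reports a single Clopper–Pearson bound from a left window. It chooses the window size using only labels outside that window, so the level needs no correction. With prefix sums, choosing all window sizes takes $O(n\log n)$ operations.

The methods in the next section use a band. Write $\bar y_S$ for the mean label on $S$, and define
$$\mathrm{lo}_k=\max_{i\le k}\Big(\bar y_{[i,k]}-\sqrt{\tfrac{2\log n}{k-i+1}}\Big),\qquad \mathrm{up}_k=\min_{j\ge k}\Big(\bar y_{[k,j]}+\sqrt{\tfrac{2\log n}{j-k+1}}\Big),$$
both clipped to $[0,1]$. Let $W_k=\mathrm{up}_k-\mathrm{lo}_k$.

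## 5 Results for the Evaluation Measures

**Measuring caution by maps without violations.** One measure reported in [1] is the share of learned maps that have no violation. It has an unavoidable logarithmic price, even for methods designed for the benchmark alone.

**Theorem 4.** *Fix $q$. Every method with $\Pr(\hat c_k\le c_k\text{ for all }k)\ge q$ on the benchmark has*
$$U\gtrsim(\log n/n)^{s_1},\qquad R\gtrsim(\log n/n)^{s_2}.$$
*The method $\mathrm{lo}$ attains both orders. For every monotonic map, it has no violation with probability at least $1-2n^{-2}$.*

**Measuring caution at a random position.** The other measure in [1] is the violation rate, which we average over all positions. Let $\Phi$ be the standard normal distribution function, $z_q=\Phi^{-1}(q)$ and $\sigma=2/\sqrt{125}$.

**Theorem 5.** *The following hold on the benchmark as $n\to\infty$.*

*(a) There is a post-processing step that, applied to any method, makes $\mathrm{Viol}\to0$ and multiplies $A$ and $R$ by at most $1+o(1)$.*

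*(b) For fixed $q$, the infimum of $U$ over methods with $\mathrm{Viol}\le1-q$ is*
$$n^{-2/5}\exp\big((\sigma z_q+o(1))\sqrt{\log n}\big).$$

*(c) Fix $r\in(0,1]$ and put $\theta(r)=s(r)-rs'(r)$. The infimum of $U$ over methods with $\mathrm{Viol}\le n^{-\theta(r)}$ is $n^{-s'(r)-\theta(r)+o(1)}$.*

In (c), the exponent $s'(r)+\theta(r)$ falls from $2/5$ to $s_1$ as $\theta(r)$ rises from 0 to about 0.020. Thus a method can have a vanishing violation rate and polynomially less underconfidence than every pointwise cautious method. The method we construct achieves this by giving up caution where the map is steep. It exposes a weakness of the measure and is not intended for use.

## 6 Discussion and Conclusion

On the benchmark, HTLB+CP can be improved by a power of $n$ while keeping its guarantee, and Theorem 2 shows where improvement must stop. The two empirical measures of caution behave very differently. Knowing the generator does not improve the rates when whole maps must be free of violations, whereas a small violation rate is asymptotically free.

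The results are asymptotic, and we ran no experiments. At $n=10^4$, the factors $n^{s_1-1/3}$ and $n^{s_2-4/7}$ are about 1.6 and 3.9, so constants could decide a comparison at that size. Sharp constants, other generators and outcomes without a cut are not treated here.

# Supplementary Material

## A ALGORITHM

**Algorithm 1** (window selection after [6]). For each position $k$:

1. Go through the powers of two $m$ with $2m\le\min(k-1,n-k)$, from largest to smallest.
2. Stop at the first $m$ for which $\Delta_m=\bar y_{(k+m,k+2m]}-\bar y_{(k-2m,k-m]}$ is at most $4\sqrt{L/m}$.
3. Report the level-$q$ Clopper–Pearson lower bound from the labels in $(k-m,k]$. If no $m$ was selected, report 0.

## B THEOREMS & PROOFS

### Preliminary facts

**Lost outcome.** Differentiation gives $\partial_pO(c,p)=(c-p)\xi'(p)/(1-p)$. The factor $\xi'(p)/(1-p)$ is positive, integrable on $(0,b]$, and bounded away from zero and infinity on $[1/2,b]$. Therefore
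$$0\le\ell(c,p)\lesssim(c-p)^2\quad(0.9\le c\le1),\qquad \ell(c,p)\gtrsim(c-p)^2\quad(0.9\le c\le0.95).$$
It suffices to bound $r$-th power errors for $r=1,2$, provided lower bounds for $r=2$ count only positions with $c_k\le0.95$. All of ours do.

**Clopper–Pearson bounds.** The bound from $m$ labels with mean $\bar y$ satisfies
$$\bar y-\sqrt{L/(2m)}\le\mathrm{CP}\le\bar y.\tag{1}$$
The left side follows from Hoeffding's inequality. The right side holds because $q\ge1/2$ and an integer binomial mean is a median.

**A maximal inequality.** Consider the intervals $S$ of length at least $m$ that share one given endpoint. Doob's inequality on each range of lengths $[2^am,2^{a+1}m)$ gives
$$\mathbb E_{\mathbf c}\max_S(\bar y_S-\bar c_S)^2\lesssim1/m.\tag{2}$$

**Change of measure.** Suppose $\mathbf c$ and $\mathbf c'$ differ in at most $M$ positions, by at most $H$, and $1/2\le c'_i\le1-\gamma$ at those positions. The likelihood ratio has second moment $\prod_i\big(1+\frac{(c_i-c_i')^2}{c_i'(1-c_i')}\big)$ under $\mathbf c'$, with the product taken over those positions. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
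$$\Pr\nolimits_{\mathbf c}(\mathcal E)^2\le e^{2MH^2/\gamma}\,\Pr\nolimits_{\mathbf c'}(\mathcal E).\tag{3}$$

### The tree of cells

For $t\ge0$, put $\kappa=2/(1+t)$ and define the *mass* of a cell by
$$\phi(v)=g(M_v)H_v^t,\qquad g(M)=\frac{\Gamma(M+\kappa-1)}{\Gamma(\kappa)\Gamma(M)}\asymp M^{\kappa-1}.$$
Induction on $m$ gives
$$\sum_{J=1}^mg(J)=\frac{m\,g(m+1)}{\kappa}.\tag{4}$$
The children of $v$ therefore have expected total mass $2\cdot\frac{g(M_v)}{\kappa}\cdot\frac{H_v^t}{1+t}=\phi(v)$. There are at most $n$ splits, so expected mass is preserved by any rule that decides from earlier splits which cells to split.

Except in the proof of Theorem 3, we take $r\in[0,2]$, $s=s(r)$ and $t=r-2s$. Then $t\ge r/5$ and $\kappa=2-s\in[1.28,2]$. Wendel's inequality [16] states that $(M/(M+a))^{1-a}\le\Gamma(M+a)/(M^a\Gamma(M))\le1$ for $a\in[0,1]$. It yields
$$2^{-s}\le\Gamma(2-s)\,g(M)/M^{1-s}\le1.\tag{5}$$
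Hence $\phi\asymp MH^rI^{-s}=M^{1-r/2}I^{t/2}$, uniformly in $r$.

Fix a threshold $\lambda\ge0.01$. A cell is *active* if $I>\lambda$, which forces $M\ge2$. Information decreases down the tree. The maximal inactive cells are called *final*, and they partition the root. Let $\mathcal F_\lambda$ record the splits of all active cells. Given $\mathcal F_\lambda$, the final cells are filled by independent runs of the generator.

**Lemma 1.** *Run the generator from an active cell $w$. Let $Z$ be the total mass of its final cells, so that $\mathbb EZ=\phi(w)$.*

*(i) For $\varepsilon\in(0,1)$, the final cells with $I\le\varepsilon\lambda$ have expected mass at most $C\sqrt\varepsilon\,\phi(w)$, where $C$ is absolute.*

*(ii) For fixed $r>0$, $\mathbb E\sum_{u\text{ active}}M_u^{1-r/2}\lesssim\lambda^{-t/2}\phi(w)$.*

*(iii) For fixed $r>0$, $\mathbb EZ^2\lesssim\phi(w)^2$.*

*Proof.* (i) Let $u$ be active, with width $M$ and height $H$. For $x\le\lambda$, let $F(x)$ be the expected mass of its children with $I\le x$. Integrating over $V$ gives
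$$F(x)=\frac{2H^t}{(1+t)(M-1)}\sum_{J=1}^{M-1}g(J)\min\Big\{1,\Big(\frac{x}{JH^2}\Big)^{1/\kappa}\Big\}.$$
Each minimum is at least $(x/I_u)^{1/\kappa}$. Also $\sum_{J<M}g(J)J^{-1/\kappa}\lesssim M^{\kappa-1/\kappa}$, since $\kappa\ge1.28$. So $F(x)\asymp\phi(u)(x/I_u)^{1/\kappa}$, and $F(\varepsilon\lambda)\le C\sqrt\varepsilon F(\lambda)$. Sum over active $u$ and take expectations.

(ii) Consider the cells with $I\in(x,2x]$. The maximal ones are final for threshold $2x$, so their expected mass is at most $\phi(w)$. A child stays in this range only if it receives more than a fraction $2^{-1/2}$ of its parent's height. Such children carry a share $1-2^{-1/\kappa}\le1/2$ of the expected mass. The whole range thus has expected mass at most $2\phi(w)$. Now use $M^{1-r/2}\asymp\phi I^{-t/2}$ and sum over $x=2^a\lambda$, $a\ge0$.

(iii) Since $g$ is nondecreasing, a child receiving a fraction $V$ of the height has mass at most $V^t\phi(u)$. So splitting $u$ changes the total mass by at most $\phi(u)$. Orthogonality of martingale increments gives $\mathbb EZ^2\le\phi(w)^2+\mathbb E\sum_u\phi(u)^2$. The squared masses of the children of $u$ have expected sum at most $\frac{1+t}{1+2t}\phi(u)^2$, so the sum over generations is geometric. ∎

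Fix $\varepsilon_0\in(0,1)$ with $C\sqrt{\varepsilon_0}\le1/2$. A final cell is *good* if $I>\varepsilon_0\lambda$ and all its values are at most 0.95.

Let $\mathcal C$ be the event that three nested splits fall as follows:

- The root splits beyond $7n/8$, at a value in $[0.94,0.95]$.
- Its left child splits in $[n/2,0.55n]$, at a value at most 0.91.
- The right child of that cell splits in $[0.7n,0.75n]$, at a value at least 0.92.

Then $\Pr(\mathcal C)\gtrsim1$. On $\mathcal C$, we have $c_k\le0.95$ for $k\le7n/8$. The *central cell* between the last two splits has $M>n/8$ and $H\ge0.01$.

Apply Lemma 1(i) to the central cell for a lower bound, and mass preservation to the root for an upper bound. This gives
$$\mathbb E\sum_{v\text{ good}}M_vH_v^r\asymp\lambda^{s}n^{1-s}\qquad(0.01\le\lambda\le n/10^5).\tag{6}$$

### Attainable error

Define
$$\rho_k(\lambda)=\min\Big\{1,\ \min_{1\le m\le\min(k-1,n-k)}\big(c_{k+m}-c_{k-m}+\sqrt{\lambda/m}\big)\Big\}.$$

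**Lemma 2.** *For fixed $r\in(0,2]$ and all $\lambda\in[1/2,n]$, $\frac1n\sum_k\mathbb E\rho_k(\lambda)^r\lesssim(\lambda/n)^{s(r)}$.*

*Proof.* If the root is inactive, then $\lambda\gtrsim n$ and the claim is trivial. Otherwise put
$$D_k=\min_{v\text{ final}}\big(M_v+\mathrm{dist}(k,v)\big),\qquad e_k=\min(k,n+1-k).$$
Suppose $m=\lfloor\min(D_k,e_k)/2\rfloor\ge1$. Every final cell meeting $(k-m,k+m]$ has width at least $D_k-m\ge m$. There are thus at most three such cells, each of height at most $\sqrt{\lambda/m}$. It follows that
$$\rho_k\le7\sqrt{\lambda/\min(D_k,e_k)}.$$
This also holds when $m=0$. Since $\rho_k\le1$ and $s\le r/2$, we obtain $\rho_k^r\lesssim(\lambda/e_k)^s+(\lambda/D_k)^{r/2}$. The first term has average $\lesssim(\lambda/n)^s$, because $s<1$.

For the second term, let $v$ attain $D_k$. Let $w$ be the largest non-root cell containing $v$ with $M_w\le D_k$. Its parent $u$ is active, and is either the root or has $M_u>D_k$. Hence $\mathrm{dist}(k,w)\le M_u$ and $M_w+\mathrm{dist}(k,w)\le2D_k$. Summing over all active $u$ and their children $w$,
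$$\sum_kD_k^{-r/2}\lesssim\sum_{u,w}\ \sum_{k:\,\mathrm{dist}(k,w)\le M_u}\frac{M_u^{1-r/2}}{M_w+\mathrm{dist}(k,w)}\lesssim\sum_{u,w}M_u^{1-r/2}\Big(1+\log\frac{M_u}{M_w}\Big).$$
Given $u$, the logarithm has mean at most 2. By Lemma 1(ii),
$$\mathbb E\sum_k(\lambda/D_k)^{r/2}\lesssim\lambda^{(r-t)/2}n^{1-s}=\lambda^sn^{1-s}.\qquad∎$$

Let $G$ be the event that $|\bar y_S-\bar c_S|\le\sqrt{2\log n/|S|}$ for every interval $S$. Hoeffding's inequality gives $\Pr_{\mathbf c}(G)\ge1-2n^{-2}$. On $G$,
$$\mathrm{lo}_k\le c_k\le\mathrm{up}_k,\qquad W_k\le4\rho_k(2\log n)\qquad\text{for all }k.\tag{7}$$

### Unavoidable error

**Lemma 3.** *Let $v=(i,j]$ be final, with $c_i\le1-\gamma$. For every method and every $\eta>0$,*
$$\sum_{i<k<j}\Pr\big(|\hat c_k-c_k|\le\eta H_v\mid\mathcal F_\lambda\big)\le2e^{\lambda/\gamma}\eta^{1/8}M_v.$$

*Proof.* Let $x_1,\dots,x_M=1$ be the values generated in a cell of width $M$, rescaled to $[0,1]$. We claim that
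$$\mathbb E\sum_{k=1}^Mx_k^{-1/4}\le2M.\tag{8}$$
This is clear for $M=1$. For $k\le J$, the value $x_k$ is $V$ times a rescaled value of the left child. For $k>J$, we have $x_k\ge V$. Induction bounds the left side of (8) by $\frac43\mathbb E(2J+M-J)=2M$.

Condition on $J$ and on the rescaled values in both children. Then $x_k$, for $k<M$, is affine in $V$. Its slope $\zeta_k$ is a rescaled value of the left child, or one minus a rescaled value of the right child. By (8) and reflection symmetry, $\mathbb E\sum_k\zeta_k^{-1/4}\le2M$. So for any constants $a_k$,
$$\sum_{k<M}\Pr(|x_k-a_k|\le\eta)\le\mathbb E\sum_{k<M}\min(1,2\eta/\zeta_k)\le2M(2\eta)^{1/4}.$$

Now replace the labels strictly inside $v$ by independent $\mathrm{Bernoulli}(c_i)$ labels. Given $\mathcal F_\lambda$, the output is then independent of the filling of $v$. The modified probabilities $p_k$ of the events in the lemma therefore sum to at most $2M_v(2\eta)^{1/4}$. By (3) and Jensen's inequality, each true probability is at most $e^{\lambda/\gamma}\sqrt{p_k}$. Cauchy–Schwarz finishes the proof. ∎

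**Proof of Theorem 1.** Take $\lambda=1/\varepsilon_0$, so that good cells have $M>100$. By Lemma 3 with $\gamma=0.05$, there is an absolute $\eta>0$ such that every good cell satisfies
$$\mathbb E\big[\#\{k\in v:|\hat c_k-c_k|>\eta H_v\}\mid\mathcal F_\lambda\big]\ge M_v/2.\tag{9}$$
The lower bounds follow from (6).

Isotonic calibration is $\hat c_k=\max_{i\le k}\min_{j\ge k}\bar y_{[i,j]}$. As in [3], we bound it by
$$\min_{j\ge k}\bar y_{[k-m,j]}\le\hat c_k\le\max_{i\le k}\bar y_{[i,k+m]}.$$
By (2), $\mathbb E_{\mathbf c}(\hat c_k-c_k)^2\lesssim\rho_k(1)^2$. Jensen's inequality and Lemma 2 give both upper bounds. ∎

**Proof of Theorem 2.** *Lower bound.* Take $\lambda=\min(L/60,n/10^5)$, so that $\lambda\ge0.01$ and $\lambda\asymp L$. For a good cell $v=(i,j]$, let $\mathbf c'$ equal $c_i$ on $v$ and agree with $\mathbf c$ elsewhere. This map is monotonic, so $\Pr_{\mathbf c'}(\hat c_k>c_i)\le e^{-L}$ for $k\in v$. By (3),
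$$\Pr\nolimits_{\mathbf c}(\hat c_k>c_i)^2\le e^{40\lambda-L}\le2^{-1/3}.$$
Hence $\mathbb E_{\mathbf c}(c_k-\hat c_k)_+^r\gtrsim(c_k-c_i)^r$ for $r=1,2$. Reflection symmetry and Jensen's inequality give $\mathbb E[\sum_{k\in v}(c_k-c_i)^r\mid\mathcal F_\lambda]\ge M_v(H_v/2)^r$. Now apply (6).

*Caution of Algorithm 1.* Fix $\mathbf c$ and $k$. The event that $m$ is selected depends only on labels outside $(k-m,k+m]$. The label sum on $(k-m,k]$ is stochastically at most $\mathrm{Binomial}(m,c_k)$. So the violation probability given the selection is at most $1-q$.

*Error of Algorithm 1.* Let $\mu_m=\mathbb E_{\mathbf c}\Delta_m$, so that
$$c_{k+m}-c_{k-m}\le\mu_m\le c_{k+2m}-c_{k-2m}.$$
By (1), the mean squared error given that $m$ is selected is $\lesssim\mu_m^2+L/m$. The $\Delta_m$ use disjoint labels, and $\Pr_{\mathbf c}(\pm(\Delta_m-\mu_m)\ge x)\le e^{-mx^2}$.

We show that $\mathbb E_{\mathbf c}(\hat c_k-c_k)^2\lesssim\rho^2$, where $\rho=\rho_k(L)$. We may assume $\rho\le1/2$. Let $m_*$ be the largest power of two with $2m_*\le L/\rho^2$. The window attaining $\rho$ has radius at least $L/\rho^2$. So $m_*$ is a candidate, $L/m_*\le4\rho^2$, and $\mu_m\le\rho\le\sqrt{L/m}$ for $m\le m_*$.

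Each candidate $m\le m_*$ fails its test with probability at most $e^{-9L}\le1/4$, independently. Selecting $2^{-a}m_*$ thus contributes $\lesssim4^{-a}2^a\rho^2$. Selecting nothing has probability at most $1/m_*\lesssim\rho^2$.

A candidate $m>m_*$ contributes $\lesssim L/m$. This is immediate if $\mu_m\le8\sqrt{L/m}$. Otherwise it is selected with probability at most $e^{-m\mu_m^2/4}$, and $\mu_m^2e^{-m\mu_m^2/4}\lesssim1/m$. Both series are geometric, which proves the claim. Jensen's inequality and Lemma 2 complete the proof. ∎

**Proof of Theorem 3.** For $r\in\{1,2\}$, put
$$T=\frac1n\sum_{n/2<k\le7n/8}\mathbb E\big[(c_k-\hat c_k)_+^r;\ \mathcal C\big].$$
Lowering the estimates cannot decrease $T$, so we may ignore post-processing.

*Short windows.* Lower the whole map by $h=1/(10\sqrt{m_2})$. The estimate $\hat c_k$ is pointwise cautious and uses only $m_2$ labels. Applying (3) to these labels gives $\Pr_{\mathbf c}(\hat c_k>c_k-h)^2\le e^{0.4}/2<1$ whenever $c_k\le0.95$. Hence
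$$T\gtrsim m_2^{-r/2}\gtrsim m_1^{-r/2}.\tag{10}$$
We may now assume $m=\lfloor m_1/4\rfloor\ge1$.

*Long windows.* Suppose the observed statistic $f$ comes from a window of size $j$ containing $a$ ones. Under any constant probability $p>f$, that window alone contains at least $a$ ones with probability above $1-q$. So $\hat c_k\le f$, and by (1), $\hat c_k$ is at most the largest window mean. At least half of each window lies at or before $k-2m$. Using (2) and then (10),
$$\frac1n\sum_{n/2<k\le7n/8}\mathbb E\big[(c_k-c_{k-2m})^r;\ \mathcal C\big]\lesssim T+m_1^{-r/2}\lesssim T.\tag{11}$$

To bound the left side from below, use the mass with $t=r$, so $\kappa=2/(1+r)$. Split the central cell $w$ until all widths are at most $m$. Given its parent, a stopped child has width uniform on $\{1,\dots,m\}$, independently of its height. By (4) and mass preservation,
$$\mathbb E\Big[\sum_{v\text{ stopped}}H_v^r\ \Big|\ w\Big]=\frac{\kappa\,\phi(w)}{g(m+1)}\asymp(n/m)^{\kappa-1}.$$
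Each stopped cell $(i,j]$ lies in $(k-2m,k]$ for $k=j,\dots,j+m$, and these $k$ are counted in (11). Since $(\sum H_v)^r\ge\sum H_v^r$, we get
$$T\gtrsim(m/n)^{2-\kappa}\asymp(m_1/n)^{2r/(1+r)}.$$
This bound and (10) balance at $m_1=n^{4/(r+5)}$. So $T\gtrsim n^{-2r/(r+5)}$, which gives both claims. ∎

**Proof of Theorem 4.** The upper bounds follow from (7) and Lemma 2. For the lower bounds, let $r\in\{1,2\}$ and
$$\lambda=10^{-3}\log n,\qquad\tau=n^{-0.05},\qquad\Lambda=\lambda^sn^{1-s}.$$
Call $M_vH_v^r$ the *weight* of $v$. A good cell $v=(i,j]$ is:

- *low* if its split has $J\ge2M/3$ and $V\le1/3$;
- *high* if its split has $J\le M/3$ and $V\ge2/3$;
- *bold* if $\hat c_k>c_i+H/3$ for some $i<k\le i+2M/3$.

Good cells have width at least $100\varepsilon_0\lambda\to\infty$. So given $\mathcal F_\lambda$, low and high each have probability at least $1/10$. A bold low cell contains a violation. A high cell that is not bold has at least $M/4$ positions with $c_k-\hat c_k\ge H/3$. It suffices to show that these last cells have total weight $\gtrsim\Lambda$ with probability bounded away from zero.

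*Step 1: high cells are plentiful.* Let $w$ be an active cell with values at most 0.95, and let $X_w$ be the weight of the high good cells inside it. By Lemma 1(i) and (iii), $\mathbb EX_w\gtrsim\lambda^s\phi(w)$ and $\mathbb EX_w^2\lesssim\lambda^{2s}\phi(w)^2$. The Paley–Zygmund inequality gives $X_w\gtrsim\lambda^s\phi(w)$ with probability at least some constant $p_0>0$.

Choose $d$ with $(1-p_0)^d\le q/4$ and $2^{-d}\le q/8$. Follow left children from the root for $d$ steps. With probability at least $1-q/8-o(1)$, we reach a cell with values at most 0.95. The next $d$ steps split off $d$ disjoint right children. Their heights, and their widths divided by $n$, converge in law to positive random variables. They therefore all exceed some constant with probability at least $1-q/8$. These cells are filled independently. So the high good cells have weight $\gtrsim\Lambda$ with probability at least $1-q/2-o(1)$.

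*Step 2: the labels rarely exclude a low cell.* Given $\mathcal F_\lambda$ and the labels, the fillings of final cells remain independent, because the likelihood factorizes. Let $\pi_v$ be the conditional probability that $v$ is low. Given $\mathcal F_\lambda$, it depends only on the labels in $v$.

We have $\Pr(\pi_v<\tau,\ v\text{ low}\mid\mathcal F_\lambda)\le\tau$. Hence some filling of $v$ gives $\{\pi_v<\tau\}$ probability at most $10\tau$. By (3), every filling gives it probability at most $(10\tau n^{0.04})^{1/2}=o(1)$. By (6), the good cells with $\pi_v<\tau$ have expected weight $o(\Lambda)$.

*Step 3: few other cells can be bold.* Let $N$ count the bold good cells with $\pi_v\ge\tau$. Given $\mathcal F_\lambda$, the labels and the output, the probability of no violation is at most $e^{-\tau N}$. Hence $\Pr(N\le\tau^{-1}\log n)\ge q-1/n$. Each final cell has weight $\lesssim\lambda^{r/2}n^{1-r/2}$, and $r/2-s>0.11$. On this event the $N$ cells therefore have weight $o(\Lambda)$.

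Combining the steps with Markov's inequality, the high good cells that are not bold have weight $\gtrsim\Lambda$ with probability at least $q/2-o(1)$. ∎

### The error at a random position

**Lemma 4.** *Let $K$ be an independent uniform position, and put $\delta(z)=n^{-2/5}e^{\sigma z\sqrt{\log n}}$. For every real $z$ and every sequence of methods,*
$$\limsup_n\Pr(W_K>\delta(z))\le1-\Phi(z)\le\liminf_n\Pr(|\hat c_K-c_K|>\delta(z)).$$

*Proof.* We may take $K$ uniform on $\{1,\dots,n+1\}$, since the extra position has vanishing probability. Let $\lambda=1$, and let $M,H,I,\phi$ belong to the final cell containing $K$. Mass preservation says that $\mathbb E[\phi/M]=\phi(\text{root})/(n+1)$.

Take $r=a/\sqrt{\log n}$ with $a>0$ fixed. Then $s,t\to0$, and (5) gives
$$\mathbb E[H^rI^{-s}]=(1+o(1))\,n^{-s}.$$
By Lemma 1(i), the event $I\le\varepsilon$ contributes a share $O(\sqrt\varepsilon)$. Always $I^{-s}\ge1$, and outside that event $I^{-s}\le\varepsilon^{-s}\to1$. Hence $\mathbb EH^r=(1+o(1))n^{-s(r)}$. The expansion of $s(r)$ now yields
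$$\mathbb Ee^{aY_n}\to e^{\sigma^2a^2/2},\qquad Y_n=\frac{\log H+\frac25\log n}{\sqrt{\log n}}.$$
Convergence of moment generating functions to that of a given law, on an open interval of positive arguments, implies convergence in distribution [17]. So $Y_n$ converges to $N(0,\sigma^2)$.

It remains to compare both errors with $H$. Lemma 1(i) with $r=0$ shows that $1/I$ is bounded in probability, so $M=I/H^2\to\infty$ in probability. The position $K$ is uniform within its cell. With probability $1-O(\varepsilon)-o(1)$, both $K\pm\lceil\varepsilon M\rceil$ lie strictly inside the cell, and then
$$\rho_K(1)\le H\big(1+(\varepsilon I)^{-1/2}\big).$$
Thus $\rho_K(1)/H$ is bounded in probability. On $G$, (7) gives $W_K\le4\sqrt{2\log n}\,\rho_K(1)$. This proves the first inequality.

For the second, (8) and reflection at the root give $\Pr(c_K>1-\gamma)\lesssim\gamma^{1/4}+o(1)$. Lemma 3 then shows that $H/|\hat c_K-c_K|$ is bounded in probability as $n\to\infty$, uniformly over methods. ∎

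**Proof of Theorem 5.** (a) Replace $\hat c_k$ by $\mathrm{lo}_k$ wherever $W_k\le n^{-0.39}$. By Lemma 4, this happens at an expected share $1-o(1)$ of the positions. On $G$ these positions have no violations, so $\mathrm{Viol}\to0$. By (7), $A$ increases by $O(n^{-0.39})$ and $R$ by $O(n^{-0.78})$. Since $0.39>s_1$ and $0.78>s_2$, Theorem 1 makes these increases $o(A)$ and $o(R)$.

For the upper bounds in (b) and (c), use
$$\hat c_k=\max(\mathrm{lo}_k,\ \mathrm{up}_k-\delta).$$
On $G$, a violation requires $W_k>\delta$, and $(c_k-\hat c_k)_+\le\min(W_k,\delta)$.

(b) For $z>z_q$, take $\delta=\delta(z)$. Lemma 4 gives $\mathrm{Viol}\le1-q$ for large $n$, and $U\le\delta(z)+2n^{-2}$.

For $z<z_q$, any methods with $\mathrm{Viol}\le1-q$ satisfy
$$\liminf_n\Pr(c_K-\hat c_K>\delta(z))\ge q-\Phi(z)>0.$$
So $U\gtrsim\delta(z)$. Let $z$ tend to $z_q$ from both sides.

(c) Take $\delta=n^{-s'(r)}\log n$. Markov's inequality, (7) and Lemma 2 give
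$$\mathrm{Viol}\lesssim\delta^{-r}(\log n/n)^{s(r)}+n^{-2}=o(n^{-\theta(r)}).$$
Since $\min(W_k,\delta)\le\delta^{1-r}W_k^r$ on $G$, they also give $U\le n^{-s'(r)-\theta(r)+o(1)}$.

For the lower bound, fix $p\in(0,r)$ and put $x=s'(p)$. Strict concavity of $s$ makes $\theta$ strictly increasing, so we can fix $0<\varepsilon<\theta(r)-\theta(p)$. Take $\lambda=1/\varepsilon_0$. By (6),
$$\mathbb E\sum_{v\text{ good}}M_vH_v^{p}\asymp n^{1-s(p)}.$$
Apply (6) also at $p\pm h$. The cells with $H>n^{-x+\varepsilon}$ contribute $\lesssim n^{1-s(p+h)+h(x-\varepsilon)}$ to this sum. Those with $H<n^{-x-\varepsilon}$ contribute $\lesssim n^{1-s(p-h)-h(x+\varepsilon)}$. Both exponents equal $1-s(p)-h\varepsilon+O(h^2)$, so both contributions are negligible for a small fixed $h>0$.

The remaining good cells therefore have expected total width
$$\gtrsim n^{1-s(p)+p(x-\varepsilon)}\ge n^{1-\theta(p)-\varepsilon}.$$
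By (9), an expected share $\gtrsim n^{-\theta(p)-\varepsilon}$ of all positions has error above $\eta n^{-x-\varepsilon}$. Violations account for a share of at most $n^{-\theta(r)}$, which is of smaller order. Hence $U\gtrsim n^{-s'(p)-\theta(p)-2\varepsilon}$. Let $\varepsilon\to0$ and then $p\to r$. ∎
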